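# SHAP Explanations Are Hard Near Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing SHAP explanations over the empirical distribution of a dataset is #P-hard. The known proof uses carefully designed data, which leaves open whether ordinary, noisy data is easier. We answer this question. Take any binary dataset with $n$ features and a polynomially related number of rows, and flip each entry independently with a small constant probability. First, exact SHAP scores can now be computed in time $n^{O(\log n)}$ with high probability. Second, and this is our main result, the problem remains hard for *every* starting dataset: a procedure that is sufficiently accurate on any constant fraction of the noisy copies can be used to solve worst-case clique problems. This holds even when the model just returns one feature. Consequently, under the non-uniform version of W[1] ≠ FPT, error $\varepsilon$ cannot be reached in time $\mathrm{poly}(n)\,\varepsilon^{-o(1)}$. If satisfiability of $L$ clauses needs circuits of size $2^{L^{1-o(1)}}$, then exact scores need time $n^{(\log n)^{1-o(1)}}$, which nearly matches the algorithm.

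## 1 Introduction

A SHAP explanation (Lundberg and Lee 2017) divides a prediction among the features, using conditional expectations of the model. These expectations need a data distribution, and the one that is always available is the empirical distribution of the training set. The resulting scores are also known as cohort Shapley values (Mase, Owen, and Seiler 2019). In practice they are estimated by sampling (Štrumbelj and Kononenko 2014), or replaced by cheaper surrogates (Hama, Mase, and Owen 2023).

Van den Broeck, Lykov, Schleich, and Suciu (2021) proved that computing these scores is #P-hard, and concluded that TreeSHAP cannot be repaired to compute them in polynomial time. Later work has studied other models, distributions and variants of the score, again in the worst case (Arenas et al. 2023; Marzouk and de la Higuera 2024; Marzouk et al. 2025).

A worst-case theorem says little about a dataset that one actually has. The reduction of Van den Broeck et al. pads the data with identical rows and constant columns, and then interpolates from exact answers. A little noise destroys this padding. One could therefore hope for an algorithm that is fast on typical data, or at least on data from a favorable source. Failing that, one could hope to compute many digits of the score much faster than sampling does.

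We show that, under standard hypotheses, no noisy source is favorable.

1. We give an unconditional reduction from a worst-case clique problem to SHAP on the noisy copies of an *arbitrary* dataset (Theorem 3). It needs only approximate answers, and only on an arbitrarily small constant fraction of the copies.

2. We deduce that the polynomial dependence of sampling on $1/\varepsilon$ is unavoidable near every dataset, and that exact scores need time $n^{(\log n)^{1-o(1)}}$ (Theorem 1). This includes data made of fair coin flips, where the score under the true distribution is trivial.

3. We observe that noise does bring the cost of exact scores down to $n^{O(\log n)}$ (Proposition 2), so the lower bound is nearly tight.

Our noise model comes from smoothed analysis (Spielman and Teng 2004). A smoothed lower bound usually exhibits one hard starting point, whereas ours holds at all of them. The closest techniques are worst-case to average-case reductions for counting cliques and bicliques in Erdős–Rényi graphs (Boix-Adserà, Brennan, and Bresler 2019; Goldreich 2020; Hirahara and Shimizu 2021), and hardness self-amplification (Hirahara and Shimizu 2023). Those counting results concern exact counts or parities of one pattern, with identically distributed edges. Here the score mixes bicliques of all sizes, the answers are approximate, and the distribution has no symmetry.

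## 2 Background and Problem Statement

### 2.1 SHAP Explanations on a Dataset

A dataset has binary features $X_0,\dots,X_n$ and $m+1$ rows $(x_{i0},\dots,x_{in})$, for $i=0,\dots,m$. The empirical distribution picks a row uniformly. We explain row $0$, so every conditional expectation below is defined. After complementing columns we may take this row to be $\mathbf e=(1,\dots,1)$. Writing $\mathbf e_S$ for the event that $X_j=1$ for all $j\in S$, the score of $X_0$ for a model $F$ is
$$
\mathrm{SHAP}_F(X_0)=\sum_{S\subseteq[n]}w_{|S|}\big(\mathbf E[F\mid \mathbf e_{S\cup\{0\}}]-\mathbf E[F\mid \mathbf e_S]\big),\qquad w_\ell=\frac{\ell!\,(n-\ell)!}{(n+1)!}.
$$

We describe rows $1,\dots,m$ by the matrix $G=(x_{ij})_{i\in[m],j\in[n]}$ and the *labels* $z_i=1-x_{i0}$. Let
$$g(S)=\{i\in[m]: G_{ij}=1\text{ for all }j\in S\},\qquad A_r=\{j:G_{rj}=1\}.$$
Our lower bounds use the model $F=X_0$, whose score is
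$$
f(z,G)=\sum_{r=1}^m z_r\,h_r(G),\qquad h_r(G)=\sum_{S\subseteq A_r}\frac{w_{|S|}}{1+|g(S)|}. \tag{1}
$$
Once row $r$ is fixed, $h_r$ depends only on the columns in $A_r$.

### 2.2 Computational Problems

Fix constants $0<\sigma\le 1/2$ and $A\ge1$. We write $N=\min(m,n)$ and always assume $\max(m,n)\le N^A$. Logarithms written $\log$ have base 2.

**Definition 1 (Noisy Data).** A distribution $\mathcal D$ of $(z,G)$ is *$\sigma$-noisy* if all entries are independent and each equals 1 with a probability in $[\sigma,1-\sigma]$. The probabilities may differ from entry to entry.

Flipping each entry of a fixed $(z,G)$ with probability $\sigma$ gives such a distribution. So does sampling rows from a fully-factorized distribution with marginals in $[\sigma,1-\sigma]$.

**Definition 2.** A Boolean circuit $\mathcal A$, whose output is a number in binary, *$(\varepsilon,\gamma)$-computes SHAP over $\mathcal D$* if
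$$\Pr_{\mathcal D}\big(|\mathcal A(z,G)-f(z,G)|\le\varepsilon\big)\ge\gamma .$$

A randomized algorithm gives such a circuit by fixing its coins. So does an exact algorithm that is fast on a $\gamma$ fraction of the datasets, by stopping it early on the others.

An arbitrary starting dataset need not be computable, so we use the non-uniform versions of two hypotheses.

- **Clique Hypothesis** (non-uniform W[1] ≠ FPT). There is no constant $D$ such that, for every fixed $k$, the $k$-clique problem on $n$ vertices has circuits of size $O(n^D)$.
- **Satisfiability Hypothesis** (after Stearns and Hunt 1990). There is no $\eta>0$ such that 3SAT with $L$ clauses has circuits of size $2^{O(L^{1-\eta})}$.

We do not assume the Exponential Time Hypothesis, of which a refutation has recently been claimed (see Dias and Lima 2026).

## 3 SHAP over Noisy Empirical Distributions

### 3.1 Main Results

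**Theorem 1.** *Let $\gamma>0$, and let $(\mathcal D_n)$ be any sequence of $\sigma$-noisy distributions, one for each $n$.*

1. *Assume the Clique Hypothesis. For every $D$ there is a $C$ such that no circuits of size $O(n^D)$ can $(n^{-C},\gamma)$-compute SHAP over $\mathcal D_n$ for all large $n$.*
2. *Assume the Satisfiability Hypothesis, and let $1\le\beta'<\beta\le2$. No circuits of size $2^{O((\log n)^{\beta'})}$ can $(2^{-(\log n)^\beta},\gamma)$-compute SHAP over $\mathcal D_n$ for all large $n$.*

Item 1 rules out running time $\mathrm{poly}(n)\,\varepsilon^{-o(1)}$, and in particular exact computation in polynomial time. Item 2 is matched by two simple algorithms.

**Proposition 2.** *For any model with values in $[0,1]$, given by its values on the rows, all SHAP scores can be estimated within $\varepsilon$ in randomized time $\mathrm{poly}(n)/\varepsilon^2$. There is also an exact algorithm that uses $n^{O(\log n)}$ arithmetic operations with probability $1-o(1)$, over every $\sigma$-noisy distribution.*

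*Proof.* The first statement is the usual sampling estimate with Hoeffding's inequality.

For the second we group coalitions by the rows they select, as in closed itemset mining. Let $S$ range over subsets of all $n+1$ columns, and put $d=\lceil 2\ln(m(n+1))/\sigma\rceil$. Rows $1,\dots,m$ contain a $d\times d$ all-ones submatrix with probability at most $(m(n+1))^d(1-\sigma)^{d^2}=o(1)$. If they contain none, every $S$ has $|S|<d$ or $|g(S)|<d$. Then $g$ takes only $n^{O(\log n)}$ values.

To score a feature, process the other columns one at a time, maintaining the number of sets $S$ for each value of the pair $(g(S),|S|)$ that occurs. This pair determines the contribution of $S$ to the score. ∎

Thus, for $\beta>1$ and under the Satisfiability Hypothesis, $(\log n)^\beta$ bits of the score cost
$$2^{(\log n)^{\min(\beta,2)\pm o(1)}},$$
whatever dataset we started from. In this sense sampling is optimal up to $\log^2 n$ bits, and further bits are free.

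Theorem 1 follows from a reduction that needs no hypothesis. The problem $\mathtt{GAPCLIQUE}(k,\lambda)$ is to distinguish graphs that have a $k$-clique from graphs whose cliques all have at most $(1-\lambda)k$ vertices.

**Theorem 3.** *For all $\sigma$, $A$ and $0<\lambda<1$ there are $c,C>0$ such that the following holds for every $\gamma>0$ and all sufficiently large $N$. Let $C\le k\le c\log N$. Suppose a circuit $\mathcal A$ can $(N^{-Ck},\gamma)$-compute SHAP over some $\sigma$-noisy distribution. Then $\mathtt{GAPCLIQUE}(k,\lambda)$ on graphs with at most $N^c$ vertices has a circuit of size $2^{O(k^2)}(N|\mathcal A|)^{O(1)}$.*

The implied constants depend only on $\sigma$, $A$ and $\lambda$. We prove Theorem 3 in Section 4.

### 3.2 Proof of Theorem 1

*Item 1.* Lin (2021) proved the following for some constant $\lambda>0$. For each fixed $k_0$, the $k_0$-clique problem reduces to $\mathtt{GAPCLIQUE}(k,\lambda)$, with $k$ bounded by a function of $k_0$, in polynomial time with an exponent independent of $k_0$. By joining several copies of the output graph we can make $k$ exceed the constant $C$ of Theorem 3.

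Suppose item 1 fails for some $D$. For output graphs with at most $n_1$ vertices, take $n=\lceil n_1^{A/c}\rceil$, so that $N^c\ge n_1$. By assumption there are circuits of size $O(n^D)$ with error $n^{-Ck}\le N^{-Ck}$. Theorem 3 gives polynomial-size circuits for $k_0$-clique, with an exponent independent of $k_0$. This contradicts the Clique Hypothesis.

*Item 2.* The quasi-linear PCP theorem (Dinur 2007; Ben-Sasson and Sudan 2008) gives a constant $\lambda>0$ and a polynomial-time map from 3CNFs with $L$ clauses to 3CNFs with $L'=L(\log L)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates at least $2\lambda L'$ clauses of the output.

Following Feige et al. (1996), split the output into $k\le L'$ groups of at most $2L'/k$ clauses. Create a vertex for each group and each satisfying assignment to its variables. Join consistent vertices of different groups. This is an instance of $\mathtt{GAPCLIQUE}(k,\lambda)$ with at most $k2^{6L'/k}$ vertices.

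Suppose item 2 fails, and fix $\theta$ with $\beta'<\theta<\beta$. Put $k=\lceil(\log n)^{\theta-1}\rceil$, and choose $\log n=\Theta(L'^{1/\theta})$ large enough that $k2^{6L'/k}\le N^c$. For large $L$ we have $C\le k\le c\log N$ and $2^{-(\log n)^\beta}\le N^{-Ck}$. Theorem 3 gives a 3SAT circuit whose size has logarithm
$$O\big((\log n)^{\max(2\theta-2,\,\beta')}\big).$$
Both $2\theta-2$ and $\beta'$ are less than $\theta$, so this is $O(L^{1-\eta})$ for some $\eta>0$. ∎

### 3.3 Other Data Sources and Models

**Corollary 4.** *Theorem 1 also holds when the dataset is drawn from an arbitrary distribution, with arbitrary dependencies, and every entry is then flipped independently with probability $\sigma$. It holds for every fixed nonconstant model that depends only on $X_0$.*

*Proof.* By averaging, fix the underlying dataset and the noisy row $0$ so that the success probability is still at least $\gamma$. After complementing columns, the remaining rows are $\sigma$-noisy. The model is an affine function of $X_0$, so its score is a nonzero constant times $f$. This constant is absorbed by increasing $C$ or slightly decreasing $\beta$. ∎

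The lower bounds therefore apply to linear and logistic regression, decision trees, tree ensembles and neural networks.

## 4 Proof of Theorem 3

We hide the graph in a small submatrix of the data and detect a clique by taking a difference of order $k^2$ of the score. There are two obstacles. The score contains unwanted terms of high order, which Lemma 5 shows to be negligible. The difference also needs $2^{k^2}$ answers to be correct at once, while $\mathcal A$ is usually wrong. Lemma 6 brings the failure probability down to a small constant, and Lemma 7 brings it down to $2^{-\Omega(k^2)}$.

Throughout we use the parameters
$$
\kappa=\frac3{\sqrt\sigma},\quad B=\Big\lceil \frac{24\ln\kappa}{\sigma}\Big\rceil,\quad t=Bk,\quad K=t+k,\quad s=N^{\lambda/(8B+8)},\quad \varepsilon=(mn)^{-K}N^{-\lambda k/4}.
$$
We take $C=\max\{8(A+1)/\lambda,\ (A+1)(B+1)+1\}$. Then $N^{-Ck}\le\varepsilon$, so $\mathcal A$ is within $\varepsilon$ of $f$ with probability at least $\gamma$.

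### 4.1 Three Lemmas

A *block* is a set of entries $I\times J$ of $G$. A *rectangle polynomial* on it is a linear combination of monomials $\prod_{(i,j)\in U\times V}G_{ij}$ with $U\subseteq I$ and $V\subseteq J$. We write $\partial_{ij}p=p|_{G_{ij}=1}-p|_{G_{ij}=0}$, and $\partial_{U\times V}$ for the composition of these operators over $U\times V$.

Let $R_0=\{1,\dots,\lfloor m/2\rfloor\}$ and $R_1=[m]\setminus R_0$. Take $r\in R_0$ and $I\subseteq R_1$. In (1), write $1/(1+|g(S)|)=\int_0^1x^{|g(S)|}dx$, and expand $x=1-(1-x)$ for each row of $g(S)\cap I$. This gives
$$
h_r=\sum_{S\subseteq[n]}\sum_{U\subseteq I}(-1)^{|U|}\phi(U,S),\qquad
\phi(U,S)=w_{|S|}\,\mathbf 1\big[U\cup\{r\}\subseteq g(S)\big]\int_0^1(1-x)^{|U|}x^{|g(S)\setminus I|}\,dx. \tag{2}
$$
When the entries outside a block $I\times J$ are fixed, $\phi(U,S)$ is a nonnegative constant times the monomial of $U\times(S\cap J)$.

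Call a pair $(u,v)$ *large* if $u\ge K$, $v\ge K$ and $u+v\ge 2K+\lambda k$. Let $\tilde h_r$ be the sum (2) without the terms for which $(|U|,|S\cap J|)$ is large. Both $h_r$ and $\tilde h_r$ are rectangle polynomials on $I\times J$.

**Lemma 5.** *Let $N$ be sufficiently large and $r\in R_0$.*

1. *Let $G$ be $\sigma$-noisy. Independently, put each row of $R_1$ in $I$ with probability $s/m$, and each column in $J^*$ with probability $s/n$. With probability at least $1-N^{-\lambda k/4}$, we have $|h_r-\tilde h_r|\le\varepsilon$ for every $J\subseteq J^*$.*
2. *If $U\subseteq R_1$, $V\subseteq A_r$ and $|U|=|V|=K$, then $|\partial_{U\times V}h_r|\ge \Lambda:=\frac14(mn)^{-K-1}$, whatever the other entries are.*

Let $\mathcal P$ be a set of functions on a block, and let $H$ be the contents of the block, drawn as in $\mathcal D$. An *$(\varepsilon',\delta)$-estimator* for $\mathcal P$ is a randomized procedure whose output on $H$ is within $\varepsilon'$ of $p(H)$ for all $p\in\mathcal P$ at once, except with probability $\delta$. The probability is over both $H$ and the procedure's coins.

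**Lemma 6.** *Fix $\gamma,\delta>0$ and let $N$ be sufficiently large. There are a row $r\in R_0$, a block $I\times J\subseteq R_1\times A_r$ with $|I|,|J|\ge s^{3/4}$, and values for the entries outside the block, for which $\{h_r,\tilde h_r\}$ has a $(3\varepsilon,\delta)$-estimator. The number of calls it makes to $\mathcal A$ depends only on $\sigma,\gamma,\delta$.*

**Lemma 7.** *There is an integer $d_0=d_0(\sigma)\ge1$ with the following property. Let $d\ge d_0$ and $\nu\ge4^d$ be integers, and let $\delta\le\kappa^{-4d^2}$. Suppose a set $\mathcal P$ of rectangle polynomials has an $(\varepsilon',\delta)$-estimator, on a block with at least $2\nu$ rows and $2\nu$ columns. Then there are a pivot entry $(i,j)$ in the block, a sub-block $I'\times J'$ avoiding row $i$ and column $j$, and values for the other entries, such that:*

1. *$|I'|,|J'|\ge\sigma\nu/2$, and all entries of $\{i\}\times J'$ and $I'\times\{j\}$ equal 1;*
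2. *the set $\{\partial_{ij}p:p\in\mathcal P\}$ has a $\big(2\varepsilon',(1-\sigma)^{d/2}\delta\big)$-estimator on $I'\times J'$, which calls the given estimator six times.*

The functions $\partial_{ij}p$ are rectangle polynomials on $I'\times J'$, so the lemma can be iterated. Each use has constant cost, while its gain grows as $\delta$ shrinks. The three lemmas are proved in Appendices B, C and D.

### 4.2 Putting It Together

Choose $c>0$ so small that, for all large $N$ and all $C\le k\le c\log N$,
$$
(\sigma/5)^t\ge s^{-1/4},\qquad s^{1/2}\ge\max\{3\cdot4^{d_0+k},\,kN^c\},\qquad N^{\lambda k/8}>24\cdot2^{2k^2+t}. \tag{3}
$$

**Step 1: Reducing the failure probability.** Apply Lemma 6 with $\delta=\kappa^{-4d_0^2}$. Then, for each $d=d_0,\dots,d_0+k-1$, apply Lemma 7 exactly $B$ times. Since
$$(1-\sigma)^{Bd/2}\le\kappa^{-12d}\le\kappa^{-4(2d+1)},$$
these $B$ applications take the failure bound from $\kappa^{-4d^2}$ to $\kappa^{-4(d+1)^2}$. Taking $\nu$ as large as possible, each application multiplies the shorter side of the block by at least $\sigma/5$. By (3), both sides stay at least $s^{1/2}$, and the condition $\nu\ge4^d$ always holds.

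We end with $t$ pivots and a final block. Let $p$ and $\tilde p$ be the functions on this block obtained by differencing $h_r$ and $\tilde h_r$ at all pivots. They have an $(\varepsilon_1,\delta_1)$-estimator making $O(6^t)$ calls to $\mathcal A$, where
$$\varepsilon_1=3\cdot2^t\varepsilon,\qquad \delta_1=\kappa^{-4k^2}=(\sigma/9)^{2k^2}.$$

**Claim 1.** (a) $|\partial_{U\times V}\,p|\ge\Lambda$ everywhere, for every $k\times k$ rectangle $U\times V$ in the final block. (b) Every monomial $U\times V$ of $\tilde p$ with $|U|,|V|\ge k$ has $|U|+|V|<(2+\lambda)k$.

*Proof.* Let $U_0$ and $V_0$ be the rows and columns of the pivots, and let $W=(U_0\cup U)\times(V_0\cup V)$. A rectangle contains the pivots and $U\times V$ exactly when it contains $W$. By Lemma 7(1), all other entries of $W$ have been fixed to 1. Hence $\partial_{U\times V}p=\partial_Wh_r$, and (a) follows from Lemma 5(2).

For (b), a nonconstant monomial $U\times V$ of $\tilde p$ comes from monomials of $\tilde h_r$ with at least $|U|+t$ rows and $|V|+t$ columns. If (b) failed, these would be large, but $\tilde h_r$ has no large terms. ∎

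**Step 2: Encoding the graph.** Take a graph with at most $N^c$ vertices. For each $a\in[k]$ and each vertex $x$, reserve one row and one column of the final block, both named $(a,x)$. There is room by (3). For $a,b\in[k]$, let $E_{ab}$ consist of the entries $((a,x),(b,y))$ such that

- $x=y$, if $a=b$;
- $x$ is adjacent to $y$, if $a\ne b$.

These $k^2$ sets are disjoint.

Draw two independent copies $H,H'$ of the final block. For $P\subseteq[k]^2$, let $H^P$ agree with $H'$ on $\bigcup_{(a,b)\in P}E_{ab}$ and with $H$ elsewhere. Each $H^P$ has the same distribution as $H$, whatever the graph is. For a function $q$ on the block, put
$$\Delta q=\sum_{P\subseteq[k]^2}(-1)^{|P|}q(H^P).$$
This is a real-valued analogue of the device used for clique parity by Boix-Adserà, Brennan, and Bresler (2019) and Goldreich (2020).

**Claim 2.** If all cliques have at most $(1-\lambda)k$ vertices, then $\Delta\tilde p=0$. If there is a $k$-clique, then $|\Delta p|\ge2^{-k^2}\Lambda$ with probability at least $\sigma^{k^2}$.

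*Proof.* A monomial that misses some $E_{ab}$ cancels in $\Delta$. Suppose a monomial $U\times V$ of $\tilde p$ meets them all. It then has a row and a column for every index $a$, and by Claim 1(b) it has fewer than $\lambda k$ further rows and columns. So more than $(1-\lambda)k$ indices $a$ have exactly one row $(a,x_a)$ and one column $(a,y_a)$. Meeting $E_{aa}$ forces $x_a=y_a$, and meeting the sets $E_{ab}$ makes these vertices a clique. This proves the first statement.

Now let $x_1,\dots,x_k$ be a clique. The rows and columns $(a,x_a)$ form a rectangle $U\times V$ with exactly one entry in each $E_{ab}$. Fix $H'$, and fix $H$ outside this rectangle. Only the term $P=\emptyset$ of $\Delta p$ can depend on all $k^2$ remaining bits. So the mixed difference of $\Delta p$ in these bits equals $\partial_{U\times V}p$, which is at least $\Lambda$ in absolute value. Hence one of their $2^{k^2}$ settings gives $|\Delta p|\ge2^{-k^2}\Lambda$. That setting has probability at least $\sigma^{k^2}$. ∎

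**Step 3: The test.** Run the estimator on every $H^P$, form the alternating sum, and accept if its absolute value exceeds $2^{k^2}\varepsilon_1$. All estimates are accurate except with probability $2^{k^2}\delta_1\le\sigma^{k^2}/4$.

Since $mn\le N^{A+1}\le N^{\lambda k/8}$, we have $\Lambda/\varepsilon\ge N^{\lambda k/8}/4$. By (3), it follows that $2^{-k^2}\Lambda>2\cdot2^{k^2}\varepsilon_1$. By Claim 2, the test accepts a positive instance with probability at least $\frac34\sigma^{k^2}$, and a negative instance with probability at most $\frac14\sigma^{k^2}$.

Repeat the test $\sigma^{-k^2}N^{O(1)}$ times, and compare the acceptance rate with $\frac12\sigma^{k^2}$. By a Chernoff bound and a union bound over all graphs, one choice of the random samples is correct for every instance. We hard-wire it. The other hard-wired data are the fixed entries, finitely many rationals $h_i(G)$ of polynomial length, and a finite table for computing quantiles (Appendix C). The circuit has size $2^{O(k^2)}(N|\mathcal A|)^{O(1)}$. This proves Theorem 3. ∎

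## 5 Perspectives and Conclusions

The hardness of SHAP on the empirical distribution does not depend on adversarial data. Under our hypotheses, noise gives all datasets nearly the same complexity: it makes the hardest ones quasi-polynomially easy and the easiest ones quasi-polynomially hard. A replacement for TreeSHAP that computes these scores cannot be both exact and polynomial-time on even one percent of the outputs of a noisy source.

The results have limits. They are asymptotic and the constants are large, so they do not speak against estimating a few digits by sampling. The hypotheses are non-uniform, and we have not proved a uniform version for efficiently samplable sources. It would also be interesting to find the best exponent of $1/\varepsilon$, and to learn how fast $\sigma$ can tend to zero before the starting dataset begins to matter.

## Appendix A: Two Standard Facts

**Fourier expansion.** Let $\psi$ be a function of independent bits, each equal to 1 with a probability in $[\sigma,1-\sigma]$. It has an orthonormal expansion $\psi=\sum_Q\hat\psi(Q)\chi_Q$, indexed by sets $Q$ of bits. Averaging over a set $Y$ of bits deletes the terms with $Q\cap Y\neq\emptyset$. If $0\le\psi\le1$ and $\mathbf E\psi=\mu$, then
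$$
\sum_Q\hat\psi(Q)^2\le\mu,\qquad \sum_{|Q|\le D}\hat\psi(Q)^2\le\kappa^D\mu^{3/2}. \tag{4}
$$
For the second bound, let $\psi_0$ be the part of degree at most $D$. Hypercontractivity (O'Donnell 2014, Theorem 10.21) gives $\|\psi_0\|_4\le\kappa^{D/2}\|\psi_0\|_2$. Hölder's inequality gives $\|\psi_0\|_2^2=\mathbf E[\psi\psi_0]\le\mu^{3/4}\|\psi_0\|_4$.

**Spread matrices.** A matrix with $\nu$ rows is *$d$-spread* if, for any $d$ columns, at most $2(1-\sigma)^d\nu$ rows have a 1 in all of them. By a Chernoff bound, a $\sigma$-noisy matrix with $\nu$ rows and $\nu'$ columns fails to be $d$-spread with probability at most
$$(\nu')^d\exp\big(-(1-\sigma)^d\nu/3\big). \tag{5}$$

## Appendix B: Proof of Lemma 5

**Item 1.** Let $\Phi$ be the sum of the terms $\phi(U,S)$ for which $(|U|,|S\cap J^*|)$ is large. The terms are nonnegative, and a large pair stays large when its entries increase. So $|h_r-\tilde h_r|\le\Phi$ for every $J\subseteq J^*$. We bound $\mathbf E\Phi$.

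Fix $G$ and $S$, and put $y=|g(S)\cap R_1|$ and $q=s/m\le1/2$. For $u\le y$, averaging over $I$ gives
$$
\begin{aligned}
\mathbf E_I\sum_{\substack{U\subseteq I\cap g(S)\\|U|=u}}\int_0^1(1-x)^ux^{|g(S)\setminus I|}dx
&\le\binom yuq^u\int_0^1(1-x)^u\big(q+(1-q)x\big)^{y-u}dx\\
&\le\binom yu\frac{q^u}{(1-q)^{u+1}}\cdot\frac{u!\,(y-u)!}{(y+1)!}\ \le\ 2(2q)^u .
\end{aligned}
$$
The second line substitutes $x'=q+(1-q)x$ and extends the integral to $[0,1]$. For $u>y$ the sum is empty.

Next, $\Pr(r\in g(S))\le(1-\sigma)^{|S|}$ and $\Pr(|S\cap J^*|=v)\le\binom{|S|}v(s/n)^v$. The weights of the sets of any one size sum to at most 1, and $\sum_\ell\binom\ell v(1-\sigma)^\ell\le\sigma^{-v-1}$. Using $2\le1/\sigma$, we get
$$
\mathbf E\Phi\le\frac2\sigma\sum_{(u,v)\text{ large}}\Big(\frac s{\sigma m}\Big)^u\Big(\frac s{\sigma n}\Big)^v
\le\frac2\sigma\Big(\frac{s^2}{\sigma^2mn}\Big)^K\sum_{\ell\ge\lambda k}(\ell+1)\Big(\frac s{\sigma N}\Big)^\ell .
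$$
For large $N$ the last sum is at most $2(2s/(\sigma N))^{\lambda k}$, and $s\ge8/\sigma^4$. Since $\lambda k\le K$,
$$\mathbf E\Phi\le(mn)^{-K}s^{4K}N^{-\lambda k}=(mn)^{-K}N^{-\lambda k/2}=\varepsilon N^{-\lambda k/4}.$$
Markov's inequality finishes the proof.

**Item 2.** Use expansion (2) for the block $U\times V$. The operator $\partial_{U\times V}$ keeps only the terms that use all of $U$ and have $S\supseteq V$. These all have the sign $(-1)^K$. Since $V\subseteq A_r$ and $|g(V)\setminus U|\le m-K$, the term $S=V$ alone contributes at least
$$
w_K\int_0^1(1-x)^Kx^{m-K}dx=\frac1{(n+1)\binom nK\,(m+1)\binom mK}\ge\Lambda. \qquad ∎
$$

## Appendix C: Proof of Lemma 6

By (1), $h_r$ is the change in $f$ when the label $z_r$ goes from 0 to 1. Subtracting two answers of $\mathcal A$ does not work, because most answers are wrong. We instead vary a few other labels, whose effect we hard-wire, and compare quantiles of the answers. Hard-wiring a few true values is a familiar idea in list decoding (Sudan, Trevisan, and Vadhan 2001).

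**The experiment.** Let $\tau$ be a constant chosen below. Draw $(z,G)$ from $\mathcal D$. Independently, draw a uniform set $T\subseteq R_0$ of size $\tau$, a uniform row $r\in R_0\setminus T$, and sets $I,J^*$ as in Lemma 5. Let $J_T$ be the set of columns in which all rows of $T$ are 0, and put
$$J=J^*\cap J_T\cap A_r,\qquad Y=R_1\times(J_T\setminus A_r).$$

The *setup* consists of all these choices except the entries in $Y$ and in $I\times J$. Given the setup, those entries are still independent and have their original distributions. The setup determines $h_i(G)$ for every $i\in T$, because $A_i\cap J_T=\emptyset$. The functions $h_r$ and $\tilde h_r$ do not depend on the entries in $Y$.

**A trial.** Let $\mathrm{err}=\mathcal A-f$. For $b\in\{0,1\}$, let $\pi^b$ be the distribution of $\mathrm{err}$ when the labels in $T$ are redrawn, $z_r$ is set to $b$, and everything else is kept. Let $\pi=\pi^{z_r}$. Note that $\pi$ does not depend on which row was chosen as $r$. Write $q_\pi(\alpha)=\min\{x:\pi((-\infty,x])\ge\alpha\}$.

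Put $M=\lceil6/\gamma\rceil$, and let $\ell\in\{2,\dots,M-1\}$ be chosen below. Define two events:

- *Flat:* $q_\pi\big(\frac{\ell+1}M\big)-q_\pi\big(\frac{\ell-1}M\big)\le2\varepsilon$.
- *Close:* the distribution functions of $\pi^0$ and $\pi^1$ differ everywhere by at most $1/M$.

A trial calls $\mathcal A$ on all $2^{\tau+1}$ settings of the labels in $T\cup\{r\}$, and subtracts the known quantity $\sum_{i\in T}z_ih_i$ from each answer. By (1), this reveals each $\pi^b$ shifted by $b\,h_r$ plus a common constant. The trial can therefore tell whether Flat holds. Its *answer* is the $\ell/M$-quantile of the shifted $\pi^1$ minus that of the shifted $\pi^0$.

If Close holds, both numbers $q_{\pi^b}(\ell/M)$ lie between $q_\pi(\frac{\ell-1}M)$ and $q_\pi(\frac{\ell+1}M)$. So when Flat and Close both hold, the answer is within $2\varepsilon$ of $h_r$.

**Claim 3.** For some fixed $\ell$, we have $\Pr(\text{Flat})\ge\gamma/2$.

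*Proof.* The values $\alpha\in(0,1]$ with $|q_\pi(\alpha)|\le\varepsilon$ form an interval of length $\pi([-\varepsilon,\varepsilon])$. So Flat holds for at least $M\pi([-\varepsilon,\varepsilon])-3$ values of $\ell$. The expectation of this number is at least $\gamma M-3\ge\gamma M/2$. ∎

**Claim 4.** With $M'=\lceil2M/\sigma\rceil$, Close fails with probability at most $2M^2M'/(\sigma\tau)$.

*Proof.* Condition on $G$, on the set $T^+=T\cup\{r\}$, and on the labels outside $T^+$. Then $r$ is uniform in $T^+$, and $\mathrm{err}$ is a function of the labels in $T^+$. For an event $E$ on these labels, let
$$d_i(E)=\Pr(E\mid z_i=1)-\Pr(E\mid z_i=0).$$
Each label has variance at least $\sigma/2$, so Bessel's inequality gives $\sum_id_i(E)^2\le1/(2\sigma)$. Thus at most $2M^2/\sigma$ indices have $|d_i(E)|>1/(2M)$.

Apply this to the $M'$ events $\{\mathrm{err}\le x_a\}$, where $x_a$ is the $a/M'$-quantile of $\mathrm{err}$. Except with the stated probability, $|d_r|\le1/(2M)$ for all of them. Any event $\{\mathrm{err}\le x\}$ is obtained from one of them, or from the empty event, by adding a set of probability at most $1/M'$. Given either value of $z_r$, that set has probability at most $1/(\sigma M')\le1/(2M)$. So Close holds. ∎

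The next claim says that flatness hardly depends on the contents $H$ of the block $I\times J$, once we average over $Y$. Let
$$\eta=\Pr(\text{Flat}\mid\text{setup},H),\qquad \mu=\Pr(\text{Flat}\mid\text{setup}).$$

**Claim 5.** $\mathbf E(\eta-\mu)^2=o(1)$ as $N\to\infty$.

*Proof.* Let $d=\lceil\ln\ln N\rceil$. By (5), the submatrix $R_0\times[n]$ is $d$-spread with probability $1-o(1)$, and we assume that it is. Condition on $T$, on $z$, and on the entries outside $R_1\times J_T$. The indicator of Flat is now a function $\psi$ on $R_1\times J_T$ that does not depend on $r$, $I$ or $J^*$. Hence
$$
\mathbf E(\eta-\mu)^2=\sum_Q\hat\psi(Q)^2\,\Pr_{r,I,J^*}\big(Q\text{ avoids }Y\text{ and meets }I\times J\big).
$$
If $Q$ touches fewer than $d$ columns, it meets $I\times J$ with probability at most $ds/n=o(1)$. Otherwise, $Q$ avoids $Y$ only if row $r$ has a 1 in all its columns. This has probability at most $2(1-\sigma)^d|R_0|/(|R_0|-\tau)=o(1)$. Since $\sum_Q\hat\psi(Q)^2\le1$, the claim follows. ∎

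**Choosing the setup.** Choose an integer $\rho$ with $(1-\gamma/8)^\rho\le\delta/4$. Then use Claim 4 to choose $\tau$ so that Close fails with probability at most $\gamma\delta/(32\rho)$. Consider four conditions on the setup.

1. $\mu\ge\gamma/4$. By Claim 3, this holds with probability at least $\gamma/4$.
2. Given the setup, Close fails with probability at most $\delta/(4\rho)$. By Markov's inequality, this is violated with probability at most $\gamma/8$.
3. Given the setup, each of the events $|\eta-\mu|>\gamma/8$ and $|h_r-\tilde h_r|>\varepsilon$ has probability at most $\delta/4$. By Claim 5 and Lemma 5(1), this is violated with probability $o(1)$.
4. $|I|,|J|\ge s^{3/4}$. These are sums of independent indicators with means at least $s/2$ and $\sigma^{\tau+1}s$, so this is violated with probability $o(1)$.

For large $N$ some setup satisfies all four. Fix it. On input $H$, the estimator runs $\rho$ trials with independent fresh entries in $Y$. It returns the answer of the first flat trial, or 0 if there is none.

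Except with probability $\delta/4$ we have $\eta\ge\gamma/8$. In that case some trial is flat, except with probability $\delta/4$. All trials satisfy Close except with probability $\delta/4$, and $|h_r-\tilde h_r|\le\varepsilon$ except with probability $\delta/4$. When all this happens, the output is within $3\varepsilon$ of both $h_r$ and $\tilde h_r$. ∎

## Appendix D: Proof of Lemma 7

The difference $\partial_{ij}p$ ignores many entries, so we can redraw them and take a median. The gain is large because a rare event has almost all its Fourier weight on large sets of entries, and a large set touches many rows or many columns. Bourgain and Kalai (1997) use a similar principle for thresholds of graph properties.

By averaging, fix the entries outside a $2\nu\times2\nu$ sub-block so that the failure probability is still at most $\delta$. Split its rows into $I_0,I_1$ and its columns into $J_0,J_1$, all of size $\nu$. Let $\omega$ denote its entries outside $I_1\times J_1$, drawn at random. Choose $(i,j)$ uniformly from $I_0\times J_0$, and put
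$$I'=\{i'\in I_1:\omega_{i'j}=1\},\qquad J'=\{j'\in J_1:\omega_{ij'}=1\}.$$

For fixed $\omega$, let $\psi$ be the failure probability of the given estimator, as a function of the entries in $I_1\times J_1$. Let $\mu$ be its mean. Let $\eta$ be its conditional expectation given the entries in $I'\times J'$. Call $(\omega,i,j)$ *good* if
$$|I'|,|J'|\ge\sigma\nu/2\qquad\text{and}\qquad\mathbf E\eta^2\le192\,\sigma^{-2}(1-\sigma)^d\delta .$$

**Claim 6.** If $d_0$ is large enough, $(\omega,i,j)$ is good with probability at least $1-\sigma/2$.

*Proof.* By Markov's inequality, $\mu\le8\delta/\sigma$ except with probability $\sigma/8$.

Since $\nu\ge4^d$, we have $(1-\sigma)^d\nu\ge\sqrt\nu$ and $d\le\log\nu$. By (5) and Chernoff bounds, if $d_0$ is large, the following all hold except with probability $\sigma/4$: the submatrix $I_0\times J_1$ is $d$-spread, the transpose of $I_1\times J_0$ is $d$-spread, and $|I'|,|J'|\ge\sigma\nu/2$.

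Fix an $\omega$ with $\mu\le8\delta/\sigma$ and both spread properties. A set $Q\subseteq I_1\times J_1$ with more than $d^2$ entries touches at least $d$ rows or at least $d$ columns. It therefore lies inside $I'\times J'$ with probability at most $2(1-\sigma)^d$ over $(i,j)$. By (4),
$$
\mathbf E_{i,j}\mathbf E\eta^2=\sum_Q\hat\psi(Q)^2\Pr_{i,j}(Q\subseteq I'\times J')\le\kappa^{d^2}\mu^{3/2}+2(1-\sigma)^d\mu .
$$
For large $d$ we have $\kappa^{d^2}\sqrt\mu\le\sqrt{8/\sigma}\,\kappa^{-d^2}\le(1-\sigma)^d$. So the right side is at most $24\sigma^{-1}(1-\sigma)^d\delta$. By Markov's inequality, the required bound on $\mathbf E\eta^2$ fails for at most a $\sigma/8$ fraction of the pivots. The exceptional probabilities sum to at most $\sigma/2$. ∎

Given $(i,j)$ and the rest of $\omega$, the pivot entry $\omega_{ij}$ takes each value with probability at least $\sigma$. So, with probability at least $1/2$, the triple is good for *both* values of this entry. Fix such a choice of $(i,j)$ and of the rest of $\omega$. Item 1 of the lemma holds. Let $\eta_0$ and $\eta_1$ be the functions $\eta$ for the two values of the pivot.

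A rectangle containing $(i,j)$ and $(i',j')$ also contains $(i,j')$ and $(i',j)$. If $(i',j')$ lies in $I_1\times J_1$ but not in $I'\times J'$, one of these two entries is 0. So no function $\partial_{ij}p$ depends on such an entry.

The new estimator receives the contents $H$ of $I'\times J'$. It fills in the rest of $I_1\times J_1$ at random, calls the given estimator with the pivot set to 1 and to 0, and subtracts. The result is within $2\varepsilon'$ of every $\partial_{ij}p(H)$, except with probability at most $\eta_0(H)+\eta_1(H)$. It does this three times independently and returns the median. The median is accurate whenever two of the three results are. So the failure probability is at most
$$
3\,\mathbf E(\eta_0+\eta_1)^2\le6\,\mathbf E(\eta_0^2+\eta_1^2)\le2304\,\sigma^{-2}(1-\sigma)^d\delta\le(1-\sigma)^{d/2}\delta,
$$
provided $d_0$ is large enough. ∎
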